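# A Sampling Theorem for Pixel-wise Smoothing against Camera Motion Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-wise smoothing certifies a classifier against camera motion by rendering so many frames of a point cloud that every other frame falls in a certified ball. The number of frames can grow linearly with the number $d$ of pixels, and their spacing must be computed from the cloud. We ask how many frames are needed when the cloud is slightly noisy. For an arbitrary cloud whose points are independently perturbed by Gaussian noise, we show that polylogarithmically many frames per unit of motion determine the smoothed score at every pose, with high probability. The unit is the smaller of the point noise and the pixel width, and the pixel noise must exceed the color range by a polylogarithmic factor. The result holds for every classifier and for joint motion along all six axes. It uses only color frames at predetermined poses. The method interpolates the distribution of the noisy frame on small random blocks of pixels. In a one-axis setting where ball covering needs $d/\mathrm{polylog}(d)$ frames, it needs $O(\log^2 d)$. Lower bounds show that the one-axis count is optimal up to logarithmic factors and that both kinds of noise are necessary.

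## 1 INTRODUCTION

A camera on a robot is never exactly where it is meant to be, and a small change of pose can change what a neural network reports. Randomized smoothing (Cohen et al., 2019) gives robustness guarantees for networks of any size, and it has been extended from additive perturbations to geometric ones (Fischer et al., 2020; Li et al., 2021).

For camera motion, Hu et al. (2024) proposed pixel-wise smoothing (PwS). The scene is a colored point cloud rendered with a z-buffer. PwS renders frames along one axis of motion, certifies an $\ell_2$ ball around each, and checks that the balls contain all intermediate frames. Its measure of cost is the number of frames, which is several thousand in the reported experiments.

This cost comes from the z-buffer. Pixels jump one after another as the camera moves, so the distance between frames typically scales as the square root of the distance between poses. The frames trace a very rough path, which takes many balls to cover. The order of the jumps, however, depends on tiny offsets of the points, and in a scanned cloud these offsets are largely noise. This suggests a question: **if the cloud is noisy, must a certificate follow the path of frames at all?**

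We show that it need not. Noise in the points makes the distribution of each small block of pixels an analytic function of the pose. Noise in the pixels makes the smoothed score concentrate around its mean. Together they allow the score to be recovered at poses whose frames are far outside every certified ball. The contributions are as follows.

- **A sampling theorem.** From polylogarithmically many frames per unit of motion, we construct a random image whose expected score matches the smoothed score uniformly over the poses (Theorem 4.7).
- **A certificate for six axes.** It is sound, and it succeeds whenever the classifier is robust with a small margin. It needs no point positions, depths or convexity assumption (Theorem 4.8).
- **Lower bounds.** Ball covering can require nearly $d$ frames in the same model, and so does every method when the pixel noise is small. Our one-axis count is optimal up to logarithmic factors (Theorem 5.2).

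## 2 RELATED WORK

**Certificates from Sampled Frames.** TSS (Li et al., 2021) and TPC (Chu et al., 2022) handle non-resolvable transformations by covering the transformed inputs with certified balls. PwS (Hu et al., 2024), the closest work, applies this to z-buffered clouds, with the spacing derived from the full cloud or from a one-frame cloud under a convexity assumption. We certify the same smoothed classifier under the same renderer. Theorem 5.2(a) limits every ball-covering method, however it places its frames.

**Other Approaches to Camera Pose.** Camera motion smoothing (Hu et al., 2022) and ViewRS (Ruan et al., 2023) certify a different classifier, which needs views from random poses at prediction time. Abstract rendering (Li et al., 2025) bounds all images over a set of poses, given a complete scene model.

**Sampling and Smoothed Analysis.** Plenoptic sampling (Chai et al., 2000; Do et al., 2012) studies how densely views must be sampled to reconstruct the others. We reconstruct only scores. Our input model is that of smoothed analysis (Spielman and Teng, 2004), which Damerow et al. (2003) applied to moving points.

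**Tools from Information Theory.** Lou et al. (2024) transform samples between statistical models using signed kernels that become almost positive when the target is noisy enough. Our signed interpolation weights work for the same reason. Random masks resemble the percolation view of noisy channels (Evans and Schulman, 1999). Lemma 4.6 combines a contraction estimate from local privacy (Duchi et al., 2013) with the transportation method (Marton, 1986; Bobkov and Götze, 1999), and we claim no novelty for it. The new steps are the analytic bound for z-buffer distributions and their interpolation on random blocks.

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 Projection of a Noisy Point Cloud

The image has $d$ pixels $j\in\mathbb Z^2$ and $K$ channels. Pixels $j,j'$ are *neighbors* if $|j-j'|_\infty\le1$. In camera coordinates, let $F_j\subset\mathbb R^3$ be the set of points that project to pixel $j$ and lie between the near and far clipping planes. These frusta are disjoint and convex, with six faces each.

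Fix $r$ such that all frusta lie within distance $r$ of the camera. Fix $w\in(0,r]$ such that frusta of non-neighboring pixels are at least $w$ apart. Thus $w$ is roughly the width of a pixel on the near plane.

A pose with rotation vector $\theta$ and translation $t$ is written $\alpha=(r\theta,t)$, so that all six coordinates are lengths. It sends a point $P$ to the camera coordinates $G_\alpha P=\exp(-\theta^\wedge)(P-t)$.

**Definition 3.1 (Frames of a noisy cloud).** A *base cloud* consists of at most $n$ arbitrary points $P_i^0\in\mathbb R^3$ with colors $V_i\in\mathbb R^K$. The *noisy cloud* has points
$$P_i=P_i^0+\eta\xi_i,\qquad \xi_i\sim\mathcal N(0,I_3)\ \text{independent}.$$
The noise is drawn once. Pixel $j$ of the frame $x(\alpha)$ has the color of the point of least depth with $G_\alpha P_i\in F_j$. Ties are broken by index, and an empty pixel has a background color. All colors, including the background, lie within distance $c$ of a known color $a$.

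### 3.2 Threat Model and Certification Goal

Let $f:\mathbb R^{Kd}\to[0,1]$ be the base classifier's score for the correct label. It may be any measurable function. The pixel-wise smoothed score is
$$q(x)=\mathbb E f(x+\varepsilon),\qquad\varepsilon\sim\mathcal N(0,\sigma^2I).$$
The pose ranges over $\mathcal S=[-b,b]^k$ along any $k\le6$ axes. The goal is to certify that $q(x(\alpha))>1/2$ for all $\alpha\in\mathcal S$.

The base cloud and $f$ are fixed before the point noise is drawn. The adversary chooses the pose afterwards, knowing everything. The certifier knows the camera and $n,\eta,a,c,\sigma,b$, and it can evaluate $f$. It sees the cloud only through frames at poses in $\mathcal S$.

## 4 CERTIFICATION BY DISTRIBUTION INTERPOLATION

Fix an accuracy $\gamma$ and a failure probability $\delta$ in $(0,1/2]$. Let $C$ be a sufficiently large absolute constant, and put
$$L=\left\lceil\log\frac{Cnd\,(1+b/\min\{\eta,w\})}{\gamma\delta}\right\rceil,\qquad \eta_0=\min\Big\{\eta,\frac{w}{C\sqrt L}\Big\},\qquad \ell=\frac{\eta_0}{C\sqrt L}.$$
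Throughout this section we assume
$$\sigma\ge CcL^3/\gamma.\tag{1}$$
For large $d$ this leaves the classification problem nontrivial, since two images can be at distance $c\sqrt d\gg\sigma$.

Write
$$\kappa=c/\sigma,\qquad \Lambda=(1+\log(4L+1))^6,\qquad \omega=2^{11}\Lambda L^{3/2}\kappa.$$
Since $\Lambda=O(L)$, condition (1) gives
$$\omega\le\gamma/(100\sqrt L).\tag{2}$$

### 4.1 Pixel-wise Noise as a Mixture of Blocks

Interpolating each pixel separately would distort the correlations between neighbors, because one point can visit several pixels. Interpolating the distribution of the whole image would need a degree polynomial in $d$. We therefore rewrite the smoothing noise so that only small, separated groups of pixels carry information.

**Definition 4.1 (Masks and blocks).** Let $\pi=\mathcal N(a,\sigma^2I_K)$ and $\beta=16\kappa\sqrt L$. For a color $v$, let $\varrho_v$ be the density of $\mathcal N(v,\sigma^2I_K)$ with respect to $\pi$. Clip $\varrho_v-1$ to $[-\beta/2,\beta/2]$, subtract the $\pi$-mean, and call the result $h_v$.

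A *mask* $A$ contains each pixel independently with probability $1/64$. Its *blocks* are its connected components, under the neighbor relation, that have at most $L$ pixels. For a frame $x$ and a block $B$, put
$$g_B(x,z)=\prod_{j\in B}\big(1+64h_{x_j}(z_j)\big)-1,$$
and write $g(x)$ for the family $(g_B(x,\cdot))_B$.

A family $g=(g_B)_B$ is *admissible* if each $g_B$ depends only on $z_B$, has mean zero under $\pi^{\otimes B}$, and satisfies $|g_B|\le\omega$. Then $\prod_B(1+g_B)$ is a probability density, and we set
$$\Psi_A(g)=\int f\prod_B(1+g_B)\,d\pi^{\otimes d}.$$

**Lemma 4.2 (Block representation).** For every frame $x$, the family $g(x)$ is admissible with $|g_B|\le\omega/\Lambda$, and
$$\big|q(x)-\mathbb E_A\Psi_A(g(x))\big|\le2de^{-L}.$$

### 4.2 The Sampling Theorem

Divide $\mathcal S$ into $M^k$ equal cubes, called *cells*, where $M=\lceil b/\ell\rceil$. In a cell $T$ with center $\alpha_T$, write $\alpha=\alpha_T+(b/M)u$ with $u\in[-1,1]^k$.

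We render frames only at the Chebyshev nodes $\alpha_\nu$ of each cell, given by
$$u\in\{\cos(i\pi/(4L)):0\le i\le4L\}^k.$$
Let $\lambda_\nu(\alpha)$ be the tensor Lagrange weights of these nodes. On the cell they satisfy $\sum_\nu|\lambda_\nu(\alpha)|\le\Lambda$ (Appendix A).

For the analysis only, let
$$I_j=\{i:\operatorname{dist}(G_{\alpha_T}P_i^0,F_j)\le w/3\},$$
and let $x^T(\alpha)$ be the frame in which each pixel $j$ is rendered from the points of $I_j$ alone.

**Lemma 4.3 (Block distributions can be interpolated).** Suppose the point noise has level $\eta_0$, and fix a cell $T$.

1. If $|\xi_i|\le3\sqrt L$ for all $i$, then $x^T=x$ on $T$.
2. If $j$ and $j'$ are not neighbors, then $I_j\cap I_{j'}=\emptyset$.
3. Let $H$ be a function of at most $L$ pixels with $|H|\le1$. Then for all $\alpha\in T$,
$$\Big|\mathbb EH(x^T(\alpha))-\sum_\nu\lambda_\nu(\alpha)\,\mathbb EH(x^T(\alpha_\nu))\Big|\le e^{-L}.$$

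Part 3 places no limit on how many of the $n$ points compete for one pixel. It motivates the following estimator, which uses only the rendered frames.

**Definition 4.4 (Interpolated score).** For $\alpha$ in a cell with nodes $\alpha_\nu$, let
$$\hat g(\alpha)=\sum_\nu\lambda_\nu(\alpha)\,g(x(\alpha_\nu)),\qquad \hat q(\alpha)=\mathbb E_A\Psi_A(\hat g(\alpha)).$$
A pose on the boundary of several cells is assigned to any one of them.

Some weights are negative, but $\hat g(\alpha)$ is admissible by Lemma 4.2. Hence $\hat q(\alpha)=\mathbb Ef(Z)$ for a random image $Z$ that is easy to sample:

1. Draw a mask $A$.
2. Draw each pixel outside the blocks from $\pi$.
3. For each block, propose $z_B\sim\pi^{\otimes B}$ and accept it with probability $(1+\hat g_B(\alpha,z))/2$. This takes two proposals on average.

**Lemma 4.5 (Regularity in the pose).** Within a cell, $|\hat q(\alpha)-\hat q(\alpha')|\le\Gamma|u-u'|_\infty$, where $\Gamma=96L^2\omega\sqrt d$.

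Lemma 4.3 concerns averages over the point noise, whereas we have a single noisy cloud. The next lemma closes this gap with no dependence on $d$.

**Lemma 4.6 (Concentration).** Fix $A$. Let $g$ be a random admissible family whose members are independent and take finitely many values. Then for all real $s$,
$$\mathbb E\exp\big(s(\Psi_A(g)-\mathbb E\Psi_A(g))\big)\le\exp(s^2\omega^2/2).$$

**Theorem 4.7 (Sampling theorem).** Assume (1). For every base cloud and every $f$, with probability at least $1-\delta$ over the point noise,
$$\sup_{\alpha\in\mathcal S}\big|\hat q(\alpha)-q(x(\alpha))\big|\le\gamma.$$
The number of frames used is at most
$$\big((4L+1)M\big)^k=O\Big(L+L^{3/2}\,\frac b\eta+L^2\,\frac bw\Big)^k.\tag{3}$$

The resolution, the size of the cloud and the accuracy enter (3) only through $L$ and through the motion range in pixels, $b/w$. The lemmas are proved in Appendix B and the theorem in Appendix C.

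### 4.3 Certification without a Point Cloud Prior

Divide each cell into $\lceil\Gamma/\gamma\rceil^k$ equal cubes. At each of their centers, estimate $\hat q$ from $\lceil20L/\gamma^2\rceil$ samples of $Z$. Certify if every estimate exceeds $1/2+3\gamma$. No further frames are rendered.

**Theorem 4.8 (Certification).** Assume (1). With probability at least $1-2\delta$ over the point noise and the samples, both statements hold:

1. If the procedure certifies, then $q(x(\alpha))>1/2$ for all $\alpha\in\mathcal S$.
2. If $q(x(\alpha))>1/2+5\gamma$ for all $\alpha\in\mathcal S$, then it certifies.

The procedure uses the frames counted in (3), and it estimates scores at $O\big(M+ML^5c\sqrt d/(\sigma\gamma)\big)^k$ poses.

**Remark 4.9 (Local contrast).** The color $a$ may be replaced by a reference image $(a_j)$ fixed before the point noise. In pixel $j$, use $\mathcal N(a_j,\sigma^2I_K)$ for $\pi$, and set $h_v=0$ when $|v-a_j|>c$. The same proofs give the conclusions on the event that $|x(\alpha)_j-a_j|\le c$ for all $j$ and $\alpha$. Then $c$ measures only how much each pixel varies during the motion.

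## 5 LOWER BOUNDS AND COMPARISON

We now examine three questions. Can ball covering also benefit from the point noise? Can any method use far fewer frames than (3)? Is a condition like (1) needed?

### 5.1 Setup

We use translation along the $x$-axis and one channel, with black $0$, white $c$ and a black background. The camera has $d=2m$ pixels, with frusta
$$F_{(i,s)}=\{1\le Z\le4,\ \ i\le mX/Z<i+1,\ \ s\le mY/Z<s+1\}$$
for $i\in\{-1,0\}$ and $0\le s<m$. We may take $w=\Theta(1/d)$.

**Definition 5.1 (Reliable certifier).** A certifier may choose its frames adaptively, know $f$ completely, and compute without limit. It *errs* if it certifies while $\min_\alpha q(x(\alpha))\le0.1$, or declines while $\min_\alpha q(x(\alpha))\ge0.9$. It is *reliable* if it errs with probability at most $0.02$ for every base cloud and every $f$.

Theorem 4.8 gives a reliable certifier with $\gamma=1/20$ and $\delta=1/100$.

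### 5.2 Required Numbers of Frames

**Theorem 5.2 (Lower bounds).** Let $d$ be large, $n\ge d^2$, and $3\eta\sqrt{\log n}\le b\le1/(10d)$.

(a) For some base cloud, with probability $1-o(1)$, every cover of $\{x(\alpha):\alpha\in\mathcal S\}$ by balls of radius $R$ has at least $dc^2/(2c^2+4R^2)$ balls.

(b) If $\sigma\le c\sqrt d/16$, every reliable certifier needs
$$\Omega\Big(\frac b\eta\cdot\frac{\sqrt{\log n}}{\log\log d}\Big)$$
frames in the worst case.

(c) If $\sigma\le c/\sqrt{8\log(10d)}$, every reliable certifier needs $\Omega(d/\log d)$ frames in the worst case.

The proof is in Appendix D.

**Optimality.** In this setting, with constant $\gamma,\delta$ and $b/\eta\le n$, the count (3) is $O((b/\eta)\log^{3/2}n)$. It exceeds bound (b) by a factor $O(\log n\log\log d)$. Bound (b) also grows without limit as $\eta\to0$, so the point noise is necessary.

**Role of the pixel noise.** Part (c) and Theorem 4.8 show a transition. The cost falls from nearly linear to polylogarithmic as $\sigma/c$ rises from order $\log^{-1/2}d$ to order $\log^3d$.

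**Comparison with ball covering.** Table 1 takes $n=d^2$ and $b=3\eta\sqrt{\log n}$. Its first row uses $R=O(\sigma\sqrt{\log d})$, which holds for smoothing radii certified from polynomially many Monte Carlo samples.

*Table 1: Frames required for one-axis motion.*

| Method | Pixel noise $\sigma/c$ | Frames |
|---|---|---|
| Ball covering, including PwS | $\Theta(\log^3d)$ | $\Omega(d/\log^7d)$ |
| Theorem 4.8 | $\Theta(\log^3d)$ | $O(\log^2d)$ |
| Any reliable certifier | $\Theta(\log^3d)$ | $\Omega(\log d/\log\log d)$ |
| Any reliable certifier | $\le1/\sqrt{8\log(10d)}$ | $\Omega(d/\log d)$ |

## 6 CONCLUSION AND LIMITATIONS

For a noisy point cloud, the cost of certifying a pixel-wise smoothed classifier is not governed by the distance between frames. Polylogarithmically many frames per unit of motion determine the score at every pose, including under joint rotation and translation.

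The result is asymptotic, and we report no experiments. The constants are large, and condition (1) fails at the noise levels used by Hu et al. (2024). The guarantee is probabilistic over independent Gaussian point noise. It does not cover correlated scanning errors or a classifier trained on the same noisy cloud. The frame count is exponential in the number of axes, and we prove near-optimality only for one axis. The number of classifier evaluations remains polynomial in $d$. The case of constant $\sigma/c$, between our upper and lower bounds, is open.

## A Preliminary Facts

Constants in $O(\cdot)$ in Appendices A–C do not depend on $C$, except in the final counts of frames and poses. Since $L\ge\log C$, we may assume that $L$ is large.

**Chebyshev interpolation** (Trefethen, 2013, Theorems 8.2 and 15.2). Interpolation at the points $\cos(i\pi/D)$, $0\le i\le D$, has Lebesgue constant at most $1+\frac2\pi\log(D+1)$. If a function is analytic and bounded by $W$ inside the Bernstein ellipse of parameter $\rho>1$, the interpolation error on $[-1,1]$ is at most $4W\rho^{-D}/(\rho-1)$. The ellipse with $\rho=5$ lies in the disc of radius $3$.

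**Markov's inequality** (Borwein and Erdélyi, 1995). A polynomial of degree $D$ bounded by $W$ on $[-1,1]$ has derivative bounded by $D^2W$ there.

**Connected sets** (Borgs et al., 2013, Lemma 2.1). In a graph of maximum degree at most $8$, at most $(8e)^s$ connected sets of size $s$ contain a given vertex.

We also use two elementary bounds. Since $\mathbb Ee^{|\xi_i|^2/4}=2^{3/2}$,
$$\Pr(|\xi_i|>3\sqrt L)\le3e^{-9L/4}.\tag{4}$$
For real rotation vectors, $\|\exp(-\theta^\wedge)-\exp(-\theta'^\wedge)\|\le|\theta-\theta'|$. Hence
$$|G_\alpha P|\le r\ \Longrightarrow\ |G_{\alpha'}P-G_\alpha P|\le4|\alpha'-\alpha|_\infty.\tag{5}$$

## B Proofs of the Lemmas

### B.1 Proof of Lemma 4.2: Block representation

By construction, $h_v$ has mean zero and $|h_v|\le\beta$. So $g_B$ has mean zero. Since $64L\beta\le1$ by (2),
$$|g_B|\le(1+64\beta)^L-1\le128L\beta=\omega/\Lambda.$$

Put $\bar v=(v-a)/\sigma$ and $\zeta=(z-a)/\sigma$, so that $\varrho_v=\exp(\bar v\cdot\zeta-|\bar v|^2/2)$ with $|\bar v|\le\kappa$. If $|\bar v\cdot\zeta|\le3\kappa\sqrt L$, the exponent has modulus at most $4\kappa\sqrt L\le1$. Then $|\varrho_v-1|\le\beta/2$ and no clipping occurs.

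The complementary event has probability at most $2e^{-2L}$ under both $\pi$ and $\varrho_v\pi$. Clipping therefore changes $\varrho_v-1$ by at most $4e^{-2L}$ in $L^1(\pi)$, and centering changes it by at most as much again. Thus $\prod_j(1+h_{x_j})\,\pi^{\otimes d}$ is within total variation distance $de^{-L}$ of $\mathcal N(x,\sigma^2I)$.

By independence of the mask,
$$\mathbb E_A\prod_{j\in A}(1+64h_{x_j})=\prod_j(1+h_{x_j}).$$
Each product on the left is a probability density. It equals $\prod_B(1+g_B)$ unless $A$ has a component with more than $L$ pixels. That event has probability at most $d(8e/64)^L\le de^{-L}$. Adding the two errors proves the lemma. ∎

### B.2 Proof of Lemma 4.3: Block distributions can be interpolated

For part 1, suppose $G_\alpha P_i\in F_j$ for some $\alpha\in T$. By (5),
$$\operatorname{dist}(G_{\alpha_T}P_i^0,F_j)\le4\ell+3\eta_0\sqrt L\le w/3,$$
so $i\in I_j$. Part 2 holds because non-neighboring frusta are at least $w$ apart.

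For part 3, let $B$ be the set of pixels on which $H$ depends, let $I=\bigcup_{j\in B}I_j$, and put $E(\alpha)=\mathbb EH(x^T(\alpha))$.

**Step 1: an entire extension.** Since the noise is isotropic, $G_\alpha P_i$ has the density $\varphi_{i,\alpha}$ of $\mathcal N(G_\alpha P_i^0,\eta_0^2I_3)$.

An *assignment* $\iota$ gives each $j\in B$ a winner $\iota(j)\in I_j$ or declares it empty, with all winners distinct. Let $H_\iota$ be the resulting value of $H$. If the winner of pixel $j$ is at $y_j\in F_j$, let $F_j(y_j)$ be the part of $F_j$ with smaller depth. For an empty pixel, read $F_j(y_j)$ as all of $F_j$.

A point $i$ that wins no pixel must avoid
$$W_i=\bigcup_{j\in B:\ i\in I_j}F_j(y_j).$$
A winner needs no further constraint, because the frusta are disjoint. Depth ties have probability zero. Therefore
$$E(\alpha)=\sum_\iota H_\iota\int\prod_{j\text{ nonempty}}\varphi_{\iota(j),\alpha}(y_j)\prod_{i\in I\text{ not a winner}}\Big(1-\int_{W_i}\varphi_{i,\alpha}\Big)\,dy.\tag{6}$$
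The Gaussian formula is entire in $\alpha$ and all integrals are over bounded sets. So (6) defines an entire function on $\mathbb C^k$.

**Step 2: complex densities.** Let $\alpha\in\mathbb C^k$ satisfy $|\alpha-\alpha_T|_\infty\le3\ell$, and let $\theta_T$ be the rotation vector of $\alpha_T$. Since $\theta_T^\wedge$ is real and skew-symmetric, Duhamel's expansion gives
$$\|\exp(-\theta^\wedge)-\exp(-\theta_T^\wedge)\|\le e^{\|(\theta-\theta_T)^\wedge\|}-1=O(\ell/r).$$
For $i\in I$ we have $|G_{\alpha_T}P_i^0|\le2r$. Hence the vector $\Delta=(G_\alpha P_i^0-G_{\alpha_T}P_i^0)/\eta_0$ has norm $O(1/(C\sqrt L))$.

Write $\varphi_i=\varphi_{i,\alpha_T}$ and $\xi=(y-G_{\alpha_T}P_i^0)/\eta_0$. With the bilinear dot product,
$$\varphi_{i,\alpha}(y)/\varphi_i(y)=\exp(\Delta\cdot\xi-\Delta\cdot\Delta/2).$$
For large $C$, this ratio is within $1/2$ of $1$ when $|\xi|\le3\sqrt L$. Its modulus is always at most $e^{|\xi|+1}$. Consequently
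$$|\varphi_{i,\alpha}-\varphi_i|\le\tfrac12\varphi_i+\psi_i,\qquad\psi_i=\varphi_i\,(1+e^{|\xi|+1})\,\mathbf 1_{|\xi|>3\sqrt L}.\tag{7}$$
By Cauchy–Schwarz and (4), $\int\psi_i=O(e^{-9L/8})\le1/n$.

**Step 3: occlusion bounds the sum.** Let $p_i=\int_{W_i}\varphi_i$. By (7),
$$\Big|1-\int_{W_i}\varphi_{i,\alpha}\Big|\le1-\frac{p_i}2+\frac1n\le\exp\Big(\frac1n-\frac{p_i}2\Big).$$
Let $\mu_j$ be the measure on $F_j$ with density $\sum_{i\in I_j}\varphi_i$. Then
$$\sum_{i\in I}p_i=\sum_{j\in B}\mu_j(F_j(y_j)),$$
and the winners contribute at most $L$ to the left side. So the last product in (6) has modulus at most
$$e^{1+L/2}\prod_{j\in B}e^{-\mu_j(F_j(y_j))/2}.$$

Take moduli in (6) and drop the requirement that winners be distinct. Apart from the factor $e^{1+L/2}$, the bound splits into one factor per pixel. By (7), the factor of pixel $j$ is at most
$$1+\frac32\int_{F_j}e^{-\mu_j(F_j(y))/2}\,\mu_j(dy)+\sum_{i\in I_j}\int\psi_i\ \le\ 1+\frac32\int_0^\infty e^{-s/2}\,ds+1=5.$$
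The substitution $s=\mu_j(F_j(y))$ is valid because depth has no atoms under $\mu_j$. Thus $|E(\alpha)|\le e^{1+L/2}5^L\le3\cdot9^L$.

**Step 4: interpolation.** Since $b/M\le\ell$, this bound holds for all complex $u$ with $|u|_\infty\le3$. Interpolating in one coordinate with degree $4L$ and $\rho=5$ has error at most $3\cdot9^L5^{-4L}$. Telescoping over the $k\le6$ coordinates gives total error at most $18\Lambda(9/625)^L\le e^{-L}$. ∎

### B.3 Proof of Lemma 4.5: Regularity in the pose

For fixed $z$, the function $\hat g_B(\alpha,z)$ is a polynomial of degree at most $4L$ in each coordinate of $u$. It is bounded by $\omega$ on the cube. By Markov's inequality, its values at $u$ and $u'$ differ by at most $D=96L^2\omega|u-u'|_\infty$.

Both block densities are at least $1/2$, so their $\chi^2$ divergence, and hence their KL divergence, is at most $2D^2$. There are at most $d$ blocks. Pinsker's inequality bounds the total variation distance between the two product laws by $D\sqrt d$. Averaging over $A$ finishes the proof. ∎

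### B.4 Proof of Lemma 4.6: Concentration

Number the blocks $1,2,\dots$. Let $\mu=\bigotimes_i\mu_i$ be the law of $g$, and let $\mu'\ll\mu$ be any other law. Given $g$, draw $Z$ with density $\prod_i(1+g_i)$. Let $Q$ and $Q'$ be the laws of $Z$ under $\mu$ and $\mu'$, and let $Z_i$ be its restriction to block $i$.

Under $\mu'$, condition on $g_{<i}$. Let $\tau_i$ be the total variation distance between the conditional law of $g_i$ and $\mu_i$. The conditional density of $Z_i$ differs from its density under $Q$ by at most $2\omega\tau_i$ at every point. The latter density is at least $1/2$, so the KL divergence between them is at most $8\omega^2\tau_i^2$.

Given $g_{<i}$, the variables $Z_{<i}$ are independent of $Z_i$. The chain rule and convexity of KL, followed by Pinsker's inequality, give
$$\mathrm{KL}(Q'\|Q)\le8\omega^2\sum_i\mathbb E_{\mu'}\tau_i^2\le4\omega^2\,\mathrm{KL}(\mu'\|\mu).$$
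Applying Pinsker's inequality again,
$$|\mathbb E_{\mu'}\Psi_A-\mathbb E_\mu\Psi_A|\le\omega\sqrt{2\,\mathrm{KL}(\mu'\|\mu)}.$$
By the Gibbs variational formula, the logarithm of the expectation in the lemma is at most $\sup_{D\ge0}\big(|s|\omega\sqrt{2D}-D\big)=s^2\omega^2/2$. ∎

## C Proofs of the Sampling and Certification Theorems

### C.1 Proof of Theorem 4.7: Sampling theorem

Split the point noise into independent Gaussian parts of variances $\eta^2-\eta_0^2$ and $\eta_0^2$. Condition on the first part and absorb it into the base cloud. We may thus assume that the noise level is $\eta_0$, with $L$, $\ell$ and the nodes unchanged. Note that
$$M\le C^2L\big(1+b/\min\{\eta,w\}\big)\le e^{3L}.$$

**Step 1: a fixed pose.** For $\alpha\in T$, define $\hat g^T(\alpha)$ as in Definition 4.4 with $x^T$ in place of $x$. Put
$$D_T(\alpha)=\mathbb E_A\Psi_A(\hat g^T(\alpha))-\mathbb E_A\Psi_A\big(g(x^T(\alpha))\big).$$
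Fix $A$. Pixels in different blocks are never neighbors. By Lemma 4.3(2), each of the two families therefore has independent members. For either family, averaging over the point noise gives $\mathbb E\Psi_A(g)=\Psi_A(\mathbb Eg)$.

Apply Lemma 4.3(3) with $H=g_B(\cdot,z)$. The two averaged densities of each block differ by at most $e^{-L}$ at every point. Hence $|\mathbb ED_T(\alpha)|\le de^{-L}$.

By Lemma 4.6 and Jensen's inequality over $A$, each term of $D_T(\alpha)$ is sub-Gaussian with parameter $\omega$. By Cauchy–Schwarz their difference has parameter $2\omega$. Using (2),
$$\Pr\big(|D_T(\alpha)|>\gamma/2+de^{-L}\big)\le2e^{-\gamma^2/(32\omega^2)}\le2e^{-312L}.\tag{8}$$

**Step 2: nearby poses.** Divide each cell into $J^k$ equal subcubes, where $J=\lceil e^{34L}\rceil$. There are at most $(JM)^6\le e^{228L}$ subcubes in total. Put $\tau=4\ell/J\le\eta_0/J$.

Fix a subcube of $T$ with center $\alpha_1$. Call pixel $j$ *unstable* if, at pose $\alpha_1$, either of the following holds:

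- some point of $I_j$ is within $\tau$ of one of the six face planes of $F_j$;
- two points of $I_j$ have depths within $2\tau$.

Let $\alpha$ be another pose in the subcube. By (5), a point that lies in $F_j$ at $\alpha$ or at $\alpha_1$ moves by at most $\tau$ between them. If $j$ is stable, the same points of $I_j$ lie in $F_j$ at both poses, in the same depth order. So $x^T(\alpha)_j=x^T(\alpha_1)_j$.

The bound on the one-dimensional Gaussian density shows that $j$ is unstable with probability at most
$$6n\cdot\frac{2\tau}{\eta_0\sqrt{2\pi}}+\frac{n^2}2\cdot\frac{4\tau}{2\eta_0\sqrt\pi}\le\frac{6n^2}J.$$
Group the pixels into four classes by the parities of their coordinates. Within a class the instability events are independent, by Lemma 4.3(2). If more than $24$ pixels are unstable, one class contains seven of them. The probability that this happens in any subcube is at most
$$4(6dn^2/J)^7(JM)^6\le4e^{14L+18L}/J\le4e^{-2L}.$$

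**Step 3: conclusion.** Consider the event that all $|\xi_i|\le3\sqrt L$, no subcube has more than $24$ unstable pixels, and $|D_T|\le\gamma/2+de^{-L}$ at every subcube center. By (4), (8) and Step 2, it fails with probability at most
$$3ne^{-9L/4}+4e^{-2L}+2e^{-84L}\le\delta.$$

On this event $x^T=x$ on every cell. For any $\alpha$, with subcube center $\alpha_1$, we have $\|x(\alpha)-x(\alpha_1)\|\le2c\sqrt{24}$. The function $q$ is $1/(\sigma\sqrt{2\pi})$-Lipschitz, so the scores of these two frames differ by at most $4\kappa$. Lemmas 4.5 and 4.2 now give
$$|\hat q(\alpha)-q(x(\alpha))|\le\frac\Gamma J+\Big(\frac\gamma2+de^{-L}\Big)+2de^{-L}+4\kappa\le\gamma.$$
The count (3) follows from $M\le1+C\sqrt L\,b/\eta+C^2L\,b/w$. ∎

### C.2 Proof of Theorem 4.8: Certification

By (2), $\lceil\Gamma/\gamma\rceil\le e^{3L}$, so there are at most $e^{36L}$ centers. Condition on the frames. By Hoeffding's inequality, every estimate is within $\gamma$ of $\hat q$, except with probability $2e^{36L-40L}\le\delta$.

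By Lemma 4.5, $\hat q$ differs by at most $\gamma$ between a pose and the center of its cube. With Theorem 4.7, every $q(x(\alpha))$ is therefore within $3\gamma$ of the estimate at that center, which proves part 1. At the centers themselves the difference is at most $2\gamma$, which proves part 2. The number of poses follows from $\Gamma=O(L^5\kappa\sqrt d)$. ∎

## D Proof of Theorem 5.2: Lower Bounds

Let $\mathcal E$ be the event that every coordinate of every $\xi_i$ has modulus at most $2\sqrt{\log n}$. It has probability at least $1-6/n$. On $\mathcal E$, the noise moves each coordinate by less than $b\le1/(20m)$. Every point below has base depth $2$ or $3$ and is placed at the middle height of its row, so on $\mathcal E$ it stays in that row.

### D.1 Part (a): Ball covering

For each row $s$, place a white point at $(0,\,2(s+\frac12)/m,\,2)$. On $\mathcal E$, it moves from column $0$ to column $-1$ as $\alpha$ passes its *crossing time* $\eta\xi_{s,1}\in(-b,b)$.

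The crossing times are almost surely distinct. The frames thus form a sequence $y_0,\dots,y_m$ with $\|y_i-y_{i'}\|^2=2c^2|i-i'|$. A ball of radius $R$ contains at most $1+2R^2/c^2$ of them, which gives the bound. ∎

### D.2 Part (b): Dependence on the point noise

We hide white points behind two groups of black points that leave a gap near one pose $\alpha^*\in[-b,b]$.

Let $n'=\lfloor(n/m-1)/2\rfloor$, and let $\Phi$ be the standard normal distribution function. Define $t_0$ by $n'\Phi(-t_0)=1/4$, and put
$$t_1=(2/t_0)\log(8\log m),\qquad \eta'=\eta\sqrt{1+m^{-2}}.$$
For large $d$ we have $t_0=\Theta(\sqrt{\log n})$, $t_1\le t_0$ and $t_0\eta'\le b$. In each row, place:

- one white point at depth $3$ with $X=3/(2m)$;
- $n'$ black points at depth $2$ with $X=\alpha^*-t_0\eta$;
- $n'$ black points at depth $2$ with $X=\alpha^*+2/m+t_0\eta'$.

On $\mathcal E$, the white point stays in column $0$ and behind the black points. A point of the first black group lies in column $0$ exactly when its noise satisfies $\xi_1\ge t_0+(\alpha-\alpha^*)/\eta$. A point of the second group does so exactly when the standard normal variable $\eta(\xi_3/m-\xi_1)/\eta'$ exceeds $t_0-(\alpha-\alpha^*)/\eta'$.

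In each row, all $2n'$ of these normal variables are below $t_0$ with probability at least $1/2$. Rows are independent. So with probability $1-o(1)$, at least $m/4$ pixels of column $0$ are white at $\alpha^*$.

The Gaussian hazard rate at $t\ge0$ is at least $t$. Integrating it over $[t_0-t_1,t_0]$ gives
$$n'\Phi(t_1-t_0)\ge\tfrac14e^{t_0t_1/2}=2\log m.$$
With probability at least $1-2/m$, each of the $2m$ groups therefore contains a variable above $t_0-t_1$. Then, on $\mathcal E$, every frame with $|\alpha-\alpha^*|\ge t_1\eta'$ is entirely black.

Let $f$ be the indicator that the mean of column $0$ is below $c/8$. Since $c\sqrt m/(8\sigma)\ge\sqrt2$, the black frame has score above $0.9$, and the frame at $\alpha^*$ has score below $0.1$.

On an all-black cloud, a reliable certifier certifies with probability at least $0.98$. Suppose it requests at most $N$ frames, and choose $\alpha^*$ uniformly. The poses it requests on the all-black cloud come within $t_1\eta'$ of $\alpha^*$ with probability at most $Nt_1\eta'/b$. Otherwise, with the same random choices and on the events above, it behaves identically on our cloud and errs. Hence
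$$0.02\ge0.98-o(1)-Nt_1\eta'/b,$$
so $N=\Omega(b/(t_1\eta))$, as claimed. ∎

### D.3 Part (c): Dependence on the pixel noise

Use the cloud of part (a) and condition on $\mathcal E$, which changes probabilities by $o(1)$. Given the set of crossing times, the order in which the rows cross is uniform. Identify each frame with the set of rows that have crossed.

Let $t=2\lceil3\log_2m\rceil$ and $p=\lfloor m/t\rfloor$. Divide the first $pt$ crossings into $p$ consecutive *runs* of length $t$. Independently of the noise, mark each set of rows of size $(i-\frac12)t$, for $1\le i\le p$, independently with probability $1/p$.

Let $f$ round every pixel to $0$ or $c$, and return $0$ on marked frames and $1$ otherwise. Rounding recovers the clean frame except with probability $de^{-c^2/(8\sigma^2)}\le0.1$. So marked frames have score at most $0.1$, and unmarked frames have score at least $0.9$. Reliability holds for each $f$, and hence on average over the marks.

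The path of frames avoids all marks with probability $(1-1/p)^p\ge1/4$. Reordering one run can produce $\binom t{t/2}\ge m^3$ different sets at its midpoint. Call the instance *typical* if, for every run, at least a fraction $1/(2p)$ of these sets is marked. By Chebyshev's inequality, this fails with probability at most $4p^2/m^3=o(1)$. Thus, with probability at least $0.23-o(1)$, the instance is typical and a reliable certifier certifies.

Suppose the certifier requests at most $p/2$ frames. Say that a frame *splits* a run if some but not all rows of the run have crossed. Each frame splits at most one run, so at least $p/2$ runs are never split. Reorder the rows within each of these runs, uniformly and independently.

This changes none of the frames received, and hence neither the requests, the answer, nor the set of unsplit runs. Fix the marks, the crossing times and the certifier's random choices. The reorderings then partition the orders into classes, and we have resampled uniformly within a class. The new instance therefore has the same distribution as the old one.

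If the old instance is typical, the new path meets a mark with probability at least
$$1-\big(1-\tfrac1{2p}\big)^{p/2}\ge1-e^{-1/4}>\tfrac15.$$
The certifier thus errs with probability at least $(0.23-o(1))/5>0.02$, a contradiction. So it needs more than $p/2=\Omega(d/\log d)$ frames. ∎
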